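\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}

\title{Time--Varying Vector Moving Averages with a Singular Long--Run Covariance: Optimal Rates for the Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan, Gao and Peng (2020) estimate the trend of a time--varying vector moving average by kernel smoothing. Their limit law degenerates along the null directions of the long--run covariance. We determine how much faster the trend can be estimated there. Let the trend and the long--run matrix be twice continuously differentiable, and let the coefficients and their first derivatives be one--summable. Let the innovations be conditionally homoskedastic martingale differences with more than two moments. At a fixed interior date every direction then belongs to one of three classes. One estimator, which does not know the coefficients, attains the rates $T^{-2/5}$, $T^{-3/4}$ and $T^{-6/7}$ on these classes simultaneously. For every Gaussian model satisfying a variance bound that limits over--differencing, none of these rates can be improved, even with known coefficients. If the null space of such a model has constant dimension and turns, scalar kernel smoothers cannot beat $T^{-3/4}$ along a turning direction, although $T^{-6/7}$ is attainable. Under constant rank, four moments and two--summability, the minimax rate for the null space itself is $T^{-22/35}$. We give the corresponding rates for every integer smoothness of at least two.
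\end{abstract}

\section{Introduction}

Multivariate time series with drifting means are often analysed in growth rates. Long--run links between the levels then show up as a rank deficiency: in a moving average for the differences of cointegrated variables, the coefficient matrices sum to a singular matrix (Engle and Granger, 1987). When the coefficients change over time, the null space of this sum may turn, and its dimension may jump at isolated dates.

Yan, Gao and Peng (2020) study a broad class of time--varying VMA$(\infty)$ processes with trend $\mu(\cdot)$ and coefficients $B_j(\cdot)$. They extend the Beveridge--Nelson (BN) decomposition (Beveridge and Nelson, 1981; Phillips and Solo, 1992) to this class. Their Theorem 2.2 gives a normal limit for the kernel estimator of $\mu(\tau)$, with covariance proportional to $D(\tau)D(\tau)^\top$, where $D=\sum_jB_j$. The resulting rate is $T^{-2/5}$. Their assumptions allow $D(\tau)$ to be singular. If $v^\top D(\tau)=0$, however, the limit for $v^\top\mu(\tau)$ is a point mass, and the attainable accuracy is left undetermined.

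The closest earlier results concern scalar stationary errors. Vitale (1973) and Adenstedt (1974) show that a spectral zero at the origin permits unusually fast estimation of a constant mean. Hall and Hart (1990) and Beran and Feng (2002) relate rates for a nonparametric trend to the memory of the errors. With differenced white noise as the error, cumulating the data gives a derivative estimation problem, and the calculations of Stone (1980) lead to $T^{-6/7}$. That exponent is therefore classical for a known, constant null direction. In the multivariate literature, Park and Hahn (1999) and Phillips, Li and Gao (2017) estimate time--varying cointegrating regressions in levels. These are different models, because a turning combination of differences is not the difference of a combination of levels. We know of no earlier minimax theory for the trend when the null space is unknown, turns, or changes dimension.

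This paper provides such a theory. With two derivatives, the answer depends only on $D(\tau)$ and $D'(\tau)$.
\begin{center}
\begin{tabular}{lc}
\hline
Direction $v$ & Rate for $v^\top\mu(\tau)$\\
\hline
$v^\top D(\tau)\neq0$ & $T^{-2/5}$\\
$v^\top D(\tau)=0$, and $v^\top D'(\tau)$ is not in the row space of $D(\tau)$ & $T^{-3/4}$\\
$v^\top D(\tau)=0$, and $v^\top D'(\tau)$ is in the row space of $D(\tau)$ & $T^{-6/7}$\\
\hline
\end{tabular}
\end{center}

We make three contributions. First, we prove that these rates are lower bounds for each fixed Gaussian model satisfying Assumptions 1 and 3 below, even when its coefficients are known. It follows that scalar smoothers lose a power of $T$ along a turning direction of a null space of constant dimension. Second, we construct one estimator that attains all the rates at once under Assumptions 1 and 2. It needs no rank condition or pre--test and loses no logarithmic factor. Third, in the constant rank class of Assumption 4, we show that the null space has minimax rate $T^{-22/35}$. The trend is thus recovered to order $T^{-6/7}$ along directions that can be located only to order $T^{-22/35}$.

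Section 2 describes the model and classifies the directions. Section 3 gives the lower bounds and the estimator. Section 4 treats the null space, and Section 5 concludes. The proofs are in Appendix A.

We use the following notation. The Euclidean, Frobenius and $\ell^2$ norms are all written $\|\cdot\|$. For a $k$ times continuously differentiable $f$ on $[0,1]$, let $\|f\|_{(k)}=\max_{l\le k}\sup_u\|f^{(l)}(u)\|$. A deterministic sequence $w=(w_1,\dots,w_T)$ is extended by $w_0=w_{T+1}=0$, and $\|\nabla w\|^2=\sum_{t=0}^T\|w_{t+1}-w_t\|^2$. We put $\tau_t=t/T$ and $p_l(z)=(1,z,\dots,z^l)^\top$. The letters $c$ and $C$ denote positive constants that do not depend on $T$.

\section{Structure of the Long--Run Matrix}

We observe
\begin{equation}\label{model}
x_t=\mu(\tau_t)+e_t,\qquad e_t=\sum_{j=0}^\infty B_j(\tau_t)\epsilon_{t-j},\qquad t=1,\dots,T,
\end{equation}
where $x_t\in\R^d$ and $\epsilon_t\in\R^q$. The trend model of Yan, Gao and Peng (2020) has $q=d$. The long--run matrix is $D(u)=\sum_{j\ge0}B_j(u)$. Throughout, the date $\tau\in(0,1)$, the integer $s\ge2$ and the constant $L$ are fixed.

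\begin{assumption}
$\|\mu\|_{(s)}\le L$, $\|D\|_{(s)}\le L$ and $\sum_{j\ge0}(1+j)\|B_j\|_{(1)}\le L$.
\end{assumption}

\begin{assumption}
$\{\epsilon_t,\mathcal F_t\}$ is a martingale difference sequence, $E(\epsilon_t\epsilon_t^\top\mid\mathcal F_{t-1})=I_q$ a.s., and $\sup_tE\|\epsilon_t\|^\delta\le L$ for a fixed $\delta\in(2,4]$.
\end{assumption}

Assumption 2 is the innovation condition of Yan, Gao and Peng (2020). For $s=2$, Assumption 1 is close to their Assumption 3. We take the supremum over time inside the sum, and we ask for a second derivative of $D$ instead of one for each $B_j$. The rank of $D$ is unrestricted.

For $0\le a\le s$, define
\[
V_a=\big\{\beta(\tau):\ \beta \text{ is an $\R^d$--valued polynomial and } \beta(u)^\top D(u)=O(|u-\tau|^a)\text{ as }u\to\tau\big\}.
\]
These are linear subspaces, with $\R^d=V_0\supseteq V_1\supseteq\dots\supseteq V_s$. They depend only on the long--run covariance $DD^\top$. The \emph{order} of $v\ne0$ is $a(v)=\max\{a\le s:v\in V_a\}$. To each order we attach a window length and a rate:
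\begin{equation}\label{rates}
\begin{aligned}
n_0&=T^{2s/(2s+1)}, & r_T(0)&=n_0^{-1/2},\\
n_a&=T^{\min\{a/(a+1),\,2s/(2s+3)\}}, & r_T(a)&=n_a^{-3/2},\qquad 1\le a\le s.
\end{aligned}
\end{equation}
For $s=2$ these are the three rates in the table. They come from balancing the errors of a smooth average of $\beta(\tau_t)^\top x_t$ over $n$ observations. The bias is of order $(n/T)^s$, the long--run noise is of order $n^{-1/2}(n/T)^a$, and the transitory BN component is of order $n^{-3/2}$.

The next condition is needed only for the lower bounds of Section 3.

\begin{assumption}
There is $c_0>0$ such that $\Var\big(\sum_{t=1}^Tw_t^\top e_t\big)\ge c_0\|\nabla w\|^2$ for all $T$ and all deterministic $w$.
\end{assumption}

Assumption 3 says that the errors are at least as variable as a multiple of differenced white noise.

\subsection{Basic Properties and Examples}

\begin{proposition}\label{prop}
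Let Assumption 1 hold.
\begin{enumerate}
\item $V_1=\{v:v^\top D(\tau)=0\}$, and $V_2$ consists of those $v\in V_1$ for which $v^\top D'(\tau)$ lies in the row space of $D(\tau)$.
\item If $D$ has constant rank near $\tau$, then $V_1=V_s$.
\item If $q=d$ and $\det D$ has a simple zero at $\tau$, then $\dim V_1=1$ and $V_2=\{0\}$.
\end{enumerate}
\end{proposition}

\begin{example}[Measurement error in levels]
Add $\sigma(\eta_t-\eta_{t-1})$ to any model \eqref{model}, where $\sigma>0$ and $\eta_t$ is standard Gaussian white noise independent of $\{\epsilon_t\}$. The new model has $q+d$ shocks and the same long--run covariance. It satisfies Assumption 3 with $c_0=\sigma^2$. Hence Assumption 3 is compatible with every path $DD^\top$.
\end{example}

\begin{example}[A turning null space]
Let $\eta_t=(\eta_{1t}^\top,\eta_{2t}^\top)^\top$ be a stationary linear process with one--summable coefficients and an everywhere positive definite spectral density. Let $\Lambda(\cdot)$ be invertible and of class $C^s$, and put
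\[
e_t=\Lambda(\tau_t)\begin{pmatrix}\eta_{1t}-\eta_{1,t-1}\\ \eta_{2t}\end{pmatrix}.
\]
Then $D$ has constant rank. With $\tilde w_t=\Lambda(\tau_t)^\top w_t$, the variance in Assumption 3 is at least $c(\|\nabla\tilde w_1\|^2+\|\tilde w_2\|^2)\ge c\|\nabla\tilde w\|^2/4$. The assumption follows from \eqref{elem} below. The simplest case is
\begin{equation}\label{biv}
e_{1t}=\theta(\tau_t)\epsilon_{2t}+\epsilon_{1t}-\epsilon_{1,t-1},\qquad e_{2t}=\epsilon_{2t}.
\end{equation}
Here $v=(1,-\theta(\tau))^\top$ has order $s$, and $v^\top D'(\tau)\ne0$ whenever $\theta'(\tau)\ne0$.
\end{example}

\begin{example}[A root passing through one]
Let $d=q=1$ and $e_t=\epsilon_t-\vartheta_t\epsilon_{t-1}$, where $\vartheta_t=\exp(\tau-\tau_t)$. The order at $\tau$ is one. Assumption 3 holds because $\vartheta_t$ decreases and
\[
\sum_{t=0}^T(w_t-\vartheta_{t+1}w_{t+1})^2=\sum_{t=0}^T\vartheta_{t+1}(w_{t+1}-w_t)^2+\sum_{t=1}^T\{(1-\vartheta_t)^2+\vartheta_t-\vartheta_{t+1}\}w_t^2 .
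\]
\end{example}

\section{Optimal Rates for the Trend}

\subsection{Lower Bounds}

Our first result applies to each model separately. Only the trend varies in the supremum.

\begin{theorem}\label{lower}
Fix coefficient functions satisfying Assumptions 1 and 3, and let the $\epsilon_t$ be i.i.d.\ $N(0,I_q)$. For every $v\ne0$ there is $c>0$ such that, for all large $T$,
\[
\inf_{\tilde m}\ \sup_{\|\mu\|_{(s)}\le L}\Pr\big\{|\tilde m-v^\top\mu(\tau)|\ge c\,r_T(a(v))\big\}\ge\tfrac13 .
\]
The infimum is over all estimators, including those that use the true $B_j(\cdot)$.
\end{theorem}

Applying the theorem to the scalar series $v^\top x_t$ gives a stronger bound for univariate methods.

\begin{corollary}\label{scalar}
Under the conditions of Theorem \ref{lower}, suppose that $v^\top D(\tau)=0$ and $v^\top D'(\tau)\ne0$. For estimators that depend on the data only through $v^\top x_1,\dots,v^\top x_T$, the bound holds with $T^{-3/4}$ in place of $r_T(a(v))$.
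\end{corollary}

The corollary covers $v^\top\sum_tk_tx_t$ for any deterministic scalar weights $k_t$. In particular, it covers the estimator of Yan, Gao and Peng (2020) and its local polynomial versions, with any kernel and any deterministic bandwidth. In \eqref{biv} with $\theta'(\tau)\neq0$, none of these beats $T^{-3/4}$, however large $s$ is. The estimator below attains $T^{-3s/(2s+3)}$ there.

Assumption 3 cannot be dropped from Theorem \ref{lower}. Reverse the crossing in Example 3 by taking $\vartheta_t=\exp(\tau_t-\tau)$, so that the order is still one. The weights $w_t\propto\exp\{-(t+\frac12-T\tau)^2/(2T)\}$, scaled to sum to one, satisfy $w_t=\vartheta_{t+1}w_{t+1}$ for $1\le t<T$. Thus $\sum_tw_te_t$ reduces to two exponentially small boundary terms, and $\sum_tw_tx_t=\mu(\tau)+O_P(T^{-1})$.

\subsection{An Estimator Attaining the Bounds}

Choose $\kappa\in C_c^\infty(-1,1)$ and $\psi\in C_c^\infty(-1,0)$ such that $\int\psi^2=1$ and
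\[
\int z^l\kappa(z)\,dz=1\{l=0\},\qquad \int z^l\psi(z)\,dz=0,\qquad 0\le l\le 2s-2 .
\]
For a window length $n$, write $z_t=(t-T\tau)/n$ and $\lambda_n=(n/T)^s+n^{-3/2}$. With $K_T=\lceil T^{1/(4s+2)}\rceil$, define
\begin{gather*}
Y_n=\frac1n\sum_{t}\kappa(z_t)\,p_{s-1}(z_t)\otimes x_t,\qquad
W_{n,i}=\frac1n\sum_{t}\psi(z_t-i)\,p_{s-1}(z_t)\otimes x_t,\\
\widehat S_n=\sum_{i=1}^{K_T}i^{-4s}\,W_{n,i}W_{n,i}^\top+\lambda_n^2I_{ds}.
\end{gather*}
Let $J=(I_d,0,\dots,0)^\top\in\R^{ds\times d}$ and $\mathcal N=\{n_0,\dots,n_s\}$. The estimator is
\begin{equation}\label{est}
\widehat\mu=\widehat M^{-1}\sum_{n\in\mathcal N}J^\top\widehat S_n^{-1}Y_n,\qquad 
\widehat M=\sum_{n\in\mathcal N}J^\top\widehat S_n^{-1}J .
\end{equation}

The first block of $Y_n$ is a kernel estimate of $\mu(\tau)$. The other blocks have mean close to zero. They act as control variates and allow the fitted weights to turn with the null space. The $W_{n,i}$ remove the trend and measure the noise on neighbouring windows. Trend removal by local contrasts is familiar from Wu and Zhao (2007) and Bai and Wu (2023), and normalisation by a few weighted averages from M\"uller (2007). We do not need $\widehat S_n$ to be consistent. It only has to be of the correct order in all directions, including those where the noise almost vanishes.

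To state the result, put
\[
R_T(v)=\min_{n\in\mathcal N}\ \inf_{\beta\in C^s,\ \beta(\tau)=v}\Big\{\lambda_n\|\beta\|_{(s)}+n^{-1/2}\sup_{|u-\tau|\le n/T}\|\beta(u)^\top D(u)\|\Big\}.
\]
We say that $X_T=O_P(1)$ uniformly over a class of models if $\lim_{x\to\infty}\limsup_T\sup\Pr(|X_T|>x)=0$, where the supremum is over the class.

\begin{theorem}\label{upper}
The following statements hold.
\begin{enumerate}
\item Uniformly over all models satisfying Assumptions 1 and 2,
\begin{equation}\label{two}
(\widehat\mu-\mu(\tau))^\top\widehat M(\widehat\mu-\mu(\tau))=O_P(1),\qquad 
\sup_{v\ne0}\frac{v^\top\widehat M^{-1}v}{R_T(v)^2}=O_P(1).
\end{equation}
Consequently $\sup_{v\neq0}|v^\top(\widehat\mu-\mu(\tau))|/R_T(v)=O_P(1)$ and $\|\widehat\mu-\mu(\tau)\|=O_P(r_T(0))$, both uniformly.
\item For each fixed model in this class and each $v\ne0$,
\[
v^\top(\widehat\mu-\mu(\tau))=O_P\big(r_T(a(v))\big).
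\]
\item If all powers of two in $[T^{1/2},n_0]$ are added to $\mathcal N$, both in \eqref{est} and in $R_T$, then \eqref{two} holds with $O_P((\log T)^C)$ in place of $O_P(1)$.
\end{enumerate}
\end{theorem}

For Gaussian models satisfying Assumption 3, Theorems \ref{lower} and \ref{upper} identify $r_T(a(v))$ as the minimax rate, whether or not the coefficients are known. By Example 1, no faster rate can be guaranteed from the long--run covariance alone.

Part 1 shows that the gain does not worsen the rate elsewhere in the class. For each level $\alpha$ it also provides a constant $c_\alpha$ such that $\{m:(\widehat\mu-m)^\top\widehat M(\widehat\mu-m)\le c_\alpha\}$ has uniform asymptotic coverage at least $1-\alpha$. In a fixed model, this ellipsoid has width $O_P(r_T(a(v)))$ in direction $v$. We do not compute $c_\alpha$.

Part 3 handles near singularity. Suppose that $\|\beta(u)^\top D(u)\|\le\sigma_T\le1$ on $[0,1]$ for some $\beta$ with $\beta(\tau)=v$ and bounded $\|\beta\|_{(s)}$. The error in direction $v$ is then at most of order $(\sigma_T^2/T)^{s/(2s+1)}+r_T(s)$, up to a power of $\log T$.

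\section{On the Null Space}

Under constant rank one may also wish to report the null space and the trend of the corresponding combinations. Split $x_t$, $\mu$ and the rows of $D$ into blocks of known sizes $d_1,d_2\ge1$.

\begin{assumption}
$D_1(u)=\Theta(u)D_2(u)$ on $[0,1]$, where $\|\Theta\|_{(s)}\le L$ and $D_2(\tau)D_2(\tau)^\top\ge L^{-1}I_{d_2}$. Moreover, $\sum_jj^2\|B_j\|_{(1)}\le L$ and $\delta=4$.
\end{assumption}

The rows of $(I_{d_1},-\Theta(\tau))$ then span $V_1$. The parameters of interest are $\Theta(\tau)$ and $\gamma=\mu_1(\tau)-\Theta(\tau)\mu_2(\tau)$.

Take $n=n_s$ and $k=\lceil n^{1/(2s+1)}\rceil$. For $1\le i\le k$, let
\[
U_i=n^{-1/2}\sum_t\psi(z_t-i)\,x_{1t},\qquad Z_i=n^{-1/2}\sum_t\psi(z_t-i)\,p_{s-1}(z_t/k)\otimes x_{2t}.
\]
Let $\widehat\Theta$ be the first $d_2$ columns of $(\sum_iU_iZ_i^\top)(\sum_iZ_iZ_i^\top)^{+}$, where $+$ denotes the Moore--Penrose inverse. This is a version, localised in time, of narrow--band least squares (Robinson, 1994). Put $\widehat\gamma=\widehat\mu_1-\widehat\Theta\widehat\mu_2$, with $\widehat\mu$ from \eqref{est}.

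\begin{theorem}\label{null}
Let $\mathcal P$ be the class of models satisfying Assumptions 1, 2 and 4, and let
\[
\rho_T=T^{-s(4s+3)/\{(2s+1)(2s+3)\}} .
\]
\begin{enumerate}
\item Uniformly over $\mathcal P$, $\|\widehat\Theta-\Theta(\tau)\|+\|\widehat\gamma-\gamma\|=O_P(\rho_T)$.
\item Suppose that $q\ge d$ and that $L$ exceeds a constant depending on $(d,q,s)$. There is $c>0$ such that, for all large $T$,
\[
\inf_{\tilde\Theta}\sup_{\mathcal P}\Pr\{\|\tilde\Theta-\Theta(\tau)\|\ge c\rho_T\}\ge\tfrac13,\qquad 
\inf_{\tilde\gamma}\sup_{\mathcal P}\Pr\{\|\tilde\gamma-\gamma\|\ge c\rho_T\}\ge\tfrac13 .
\]
\end{enumerate}
\end{theorem}

For $s=2$ we have $\rho_T=T^{-22/35}$. In general $\rho_T=(Tn_s)^{-s/(2s+1)}$, which is the usual nonparametric rate for a sample of size $Tn_s$. The reason is that information about $\Theta$ is concentrated at low frequencies, and the unknown trend conceals those below $1/n_s$.

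\section{Conclusion}

We have classified the directions of a smooth time--varying VMA$(\infty)$ model by the order to which its long--run matrix can be made to vanish. This order determines the minimax rate for the trend in Gaussian models satisfying Assumption 3. One estimator attains all these rates with martingale difference innovations. In the constant rank class, the null space has a separate and slower minimax rate.

Three questions remain open. The first is the classification without Assumption 3, where the reversed crossing of Section 3.1 shows that the order alone does not determine the rate. The second is the construction of practical critical values, which would also call for a numerical study. The third is adaptation to unknown $s$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Adenstedt, R. K. (1974). On large--sample estimation for the mean of a stationary random sequence. \emph{Annals of Statistics} 2, 1095--1107.
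\item Bai, L. and Wu, W. (2023). Difference--based covariance matrix estimate in time series nonparametric regression with applications to specification tests. arXiv:2303.16599.
\item Beran, J. and Feng, Y. (2002). Local polynomial fitting with long--memory, short--memory and antipersistent errors. \emph{Annals of the Institute of Statistical Mathematics} 54, 291--311.
\item Beveridge, S. and Nelson, C. R. (1981). A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the `business cycle'. \emph{Journal of Monetary Economics} 7, 151--174.
\item Engle, R. F. and Granger, C. W. J. (1987). Co--integration and error correction: representation, estimation, and testing. \emph{Econometrica} 55, 251--276.
\item Gohberg, I., Lancaster, P. and Rodman, L. (1982). \emph{Matrix Polynomials}. Academic Press.
\item Hall, P. and Hart, J. D. (1990). Nonparametric regression with long--range dependence. \emph{Stochastic Processes and their Applications} 36, 339--351.
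\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item M\"uller, U. K. (2007). A theory of robust long--run variance estimation. \emph{Journal of Econometrics} 141, 1331--1352.
\item Park, J. Y. and Hahn, S. B. (1999). Cointegrating regressions with time varying coefficients. \emph{Econometric Theory} 15, 664--703.
\item Phillips, P. C. B., Li, D. and Gao, J. (2017). Estimating smooth structural change in cointegration models. \emph{Journal of Econometrics} 196, 180--195.
\item Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. \emph{Annals of Statistics} 20, 971--1001.
\item Robinson, P. M. (1994). Semiparametric analysis of long--memory time series. \emph{Annals of Statistics} 22, 515--539.
\item Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8, 1348--1360.
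\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vitale, R. A. (1973). An asymptotically efficient estimate in time series analysis. \emph{Quarterly of Applied Mathematics} 30, 421--440.
\item Wu, W. B. and Zhao, Z. (2007). Inference of trends in time series. \emph{Journal of the Royal Statistical Society B} 69, 391--410.
\item Yan, Y., Gao, J. and Peng, B. (2020). A class of time--varying vector moving average ($\infty$) models: nonparametric kernel estimation and application. arXiv:2010.01492.
\end{list}}

\appendix
\section{Appendix}

\subsection{Notation and Preliminary Lemmas}

We take $T$ large enough that all windows lie inside the sample. Let $\bar D(y)$ be the Taylor polynomial of degree $s-1$ of $y\mapsto D(\tau+y)$ at zero, so that $\|D(\tau+y)-\bar D(y)\|\le C|y|^s$. We write $O_2(x)$ for a random term whose $L^2$ norm is at most $Cx$.

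Three standard facts are used repeatedly. First, the Cauchy--Schwarz inequality and the product rule give
\begin{equation}\label{elem}
\max_t\|w_t\|\le\sqrt T\|\nabla w\|,\qquad \|w\|\le T\|\nabla w\|,\qquad \|\nabla(Fw)\|\le2\|F\|_{(1)}\|\nabla w\|,
\end{equation}
where $(Fw)_t=F(\tau_t)w_t$. Second, for $\chi\in C_c^\infty(\R)$ the midpoint rule gives
\begin{equation}\label{mid}
\frac1n\sum_{t\in\mathbb Z}\chi\Big(\frac{t-t_*}{n}\Big)=\int\chi+O(n^{-2})\qquad\text{uniformly in }t_*\in\R.
\end{equation}
Third, Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10) states that martingale differences $d_i$ satisfy $E\|\sum d_i\|^m\le C_mE(\sum\|d_i\|^2)^{m/2}$ for $m>1$.

\begin{lemma}\label{bn}
Under Assumptions 1 and 2, for every deterministic $w$,
\[
\sum_tw_t^\top e_t=\sum_tw_t^\top D(\tau_t)\epsilon_t+O_2(\|\nabla w\|)\qquad\text{and}\qquad \sum_tw_t^\top e_t=O_2(\|w\|).
\]
If Assumption 3 also holds, then
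\[
\mathcal E(w)^2:=\sum_t\|D(\tau_t)^\top w_t\|^2+\|\nabla w\|^2\le C\,\Var\Big(\sum_tw_t^\top e_t\Big).
\]
\end{lemma}

\begin{proof}
Put $\widetilde B_j=\sum_{l>j}B_l$, so that $\sum_j\|\widetilde B_j\|_{(1)}\le L$. The BN decomposition reads
\begin{equation}\label{BN}
e_t=D(\tau_t)\epsilon_t+\sum_{j\ge0}\widetilde B_j(\tau_t)(\epsilon_{t-j-1}-\epsilon_{t-j}).
\end{equation}
Let $f_t=\widetilde B_j(\tau_t)^\top w_t$. By summation by parts, the $j$th term contributes $\sum_{t=0}^T(f_{t+1}-f_t)^\top\epsilon_{t-j}$ to $\sum_tw_t^\top e_t$. Its $L^2$ norm is $\|\nabla f\|\le2\|\widetilde B_j\|_{(1)}\|\nabla w\|$. Summing over $j$ proves the first claim. The second follows in the same way from $\sum_j\|B_j\|_{(0)}\le L$. The first claim gives $\sum_t\|D(\tau_t)^\top w_t\|^2\le2\Var(\sum_tw_t^\top e_t)+C\|\nabla w\|^2$, and Assumption 3 then yields the third.
\end{proof}

The next lemma is a form of the duality between left and right Jordan chains of a matrix polynomial (see Gohberg, Lancaster and Rodman, 1982).

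\begin{lemma}\label{dual}
If $a(v)=a\le s-1$, there are polynomials $f$ and $G$, with values in $\R^q$ and $\R^d$, such that $\bar D(y)f(y)=y^aG(y)$ and $v^\top G(0)=1$.
\end{lemma}

\begin{proof}
Work with vector polynomials modulo $y^{a+1}$. Let $\langle\beta,g\rangle$ be the coefficient of $y^a$ in $\beta(y)^\top g(y)$. This pairing is nondegenerate, and multiplication by $\bar D^\top$ is adjoint to multiplication by $\bar D$. The range of $\bar D$ is therefore the annihilator of the kernel of $\bar D^\top$.

Since $a+1\le s$, each $\beta$ in that kernel has $\beta(0)\in V_{a+1}$. Since $v\notin V_{a+1}$, there is $g_0\perp V_{a+1}$ with $v^\top g_0=1$. Then $\langle\beta,y^ag_0\rangle=\beta(0)^\top g_0=0$ on the kernel. Hence $\bar Df\equiv y^ag_0$ modulo $y^{a+1}$ for some $f$.
\end{proof}

\begin{lemma}\label{gram}
Let Assumption 2 hold, fix $l$, and put $\zeta_i=n^{-1/2}\sum_t\psi(z_t-i)\,p_l(z_t/k)\otimes\epsilon_t$. Then
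\[
E\Big\|\frac1k\sum_{i=1}^k\zeta_i\zeta_i^\top-\Big(\int_0^1p_lp_l^\top\Big)\otimes I_q\Big\|\le C\big(k^{2/\delta-1}+n^{-1}\big).
\]
\end{lemma}

\begin{proof}
The $\zeta_i$ use disjoint successive blocks of innovations. Given the past of block $i$, the conditional mean of $\zeta_i\zeta_i^\top$ is nonrandom and equals
\[
p_l(i/k)p_l(i/k)^\top\otimes I_q+O(k^{-1}+n^{-1}).
\]
The average of these means is within $O(k^{-1}+n^{-1})$ of the stated limit. The inequalities of Burkholder and Minkowski give $E\|\zeta_i\|^\delta\le C$. The centred products are thus martingale differences bounded in $L^{\delta/2}$. As $1<\delta/2\le2$, Burkholder's inequality bounds the $L^{\delta/2}$ norm of their average by $Ck^{2/\delta-1}$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition \ref{prop}]
(1) Expanding $\beta^\top D$ at $\tau$ gives the conditions $v^\top D(\tau)=0$ and $v^\top D'(\tau)+\beta'(\tau)^\top D(\tau)=0$, in which $\beta'(\tau)$ is free.

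(2) Under constant rank, the orthogonal projection $Q(u)$ on the left null space of $D(u)$ is of class $C^s$ near $\tau$. For $v\in V_1$, take $\beta$ to be the Taylor polynomial of $Q(u)v$ of degree $s-1$.

(3) Suppose that $\dim V_1\ge2$ or $V_2\ne\{0\}$. Multiplying $D$ on the left by a suitable polynomial matrix, invertible at $\tau$, produces two rows of order $|u-\tau|$ or one row of order $|u-\tau|^2$. In either case $\det D(u)=O(|u-\tau|^2)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use Le Cam's two--point method (Tsybakov, 2009, Chapter 2). Let $\|v\|=1$, $a=a(v)$ and $r=r_T(a)$. We shall construct a function $g$, depending on $T$, with
\begin{equation}\label{goal}
v^\top g(\tau)=r,\qquad \|g\|_{(s)}\le C,\qquad \Big|\sum_tw_t^\top g(\tau_t)\Big|\le C\,\mathcal E(w)\ \text{ for all }w.
\end{equation}

This suffices. Let $\Gamma$ be the covariance matrix of the stacked errors, which is invertible by Assumption 3, and let $\mathbf g$ stack the $g(\tau_t)$. By Lemma \ref{bn},
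\[
\mathbf g^\top\Gamma^{-1}\mathbf g=\sup_{w\ne0}\frac{(w^\top\mathbf g)^2}{w^\top\Gamma w}\le C.
\]
For small $c$, the trends $\pm cg$ are admissible and the two Gaussian laws are within total variation distance $1/3$. Their targets differ by $2cr$. Every estimator therefore errs by at least $cr$ with probability at least $1/3$ under one of them.

Fix $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=1$ and $\int\phi=0$. Write $y=u-\tau$, $y_t=\tau_t-\tau$, $n=n_a$ and $h=n/T$.

\emph{Case 1: $a=0$.} Here $r=h^s=n^{-1/2}$. Choose $f\in\R^q$ with $v^\top D(\tau)f=1$, and put $g(u)=r\phi(y/h)D(u)f$. The first two properties in \eqref{goal} are immediate. The Cauchy--Schwarz inequality bounds the sum by $Cr\sqrt n\,\mathcal E(w)=C\mathcal E(w)$.

\emph{Case 2: $a\ge2s/3$.} Here $r=h^s=n^{-3/2}$. Put $g(u)=r\phi(y/h)v$, $\omega_t=v^\top w_t$ and $t_0=\lfloor T\tau\rfloor$. On the support of $g$ we have $|\omega_t-\omega_{t_0}|\le C\sqrt n\|\nabla w\|$. Also $\sum_t\phi(y_t/h)=O(1/n)$ by \eqref{mid}. Using \eqref{elem},
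\[
\Big|\sum_t\phi(y_t/h)\omega_t\Big|\le C\big(n^{3/2}+\sqrt T/n\big)\|\nabla w\|\le C\mathcal E(w)/r .
\]

\emph{Case 3: $1\le a<2s/3$.} Here $n=h^{-a}$, $T=h^{-a-1}$ and $r=n^{-3/2}=h^{3a/2}$. Let $H=r^{1/s}$, so that $h\le H\to0$. With $f$ and $G$ from Lemma \ref{dual}, put $g(u)=r\phi(y/H)G(y)$. The first two properties in \eqref{goal} hold. With $\omega_t=G(y_t)^\top w_t$, it remains to show that
\begin{equation}\label{l1}
\sum_{|y_t|\le H}|\omega_t|\le C\mathcal E(w)/r .
\end{equation}
Since $y_t^a\omega_t=f(y_t)^\top\bar D(y_t)^\top w_t$, we have for $y_t\neq0$
\[
|\omega_t|\le C|y_t|^{-a}\|D(\tau_t)^\top w_t\|+C|y_t|^{s-a}\|w_t\| .
\]
Now $\sum_{|y_t|\ge h/2}|y_t|^{-2a}\le Cnh^{-2a}=Cr^{-2}$. The Cauchy--Schwarz inequality and \eqref{elem} give
\begin{equation}\label{outer}
\sum_{h/2\le|y_t|\le H}|\omega_t|\le C\big(r^{-1}+T^{3/2}H^{s-a+1}\big)\mathcal E(w)\le C\mathcal E(w)/r,
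\end{equation}
where the last step uses
\[
rT^{3/2}H^{s-a+1}=h^{\frac32(a-1)(1-a/s)}\le1 .
\]
Next, $\|\nabla\omega\|\le C\|\nabla w\|$ by \eqref{elem}. So for $|y_t|<h/2$, the value $|\omega_t|$ is at most $C\sqrt n\,\mathcal E(w)$ plus the average of $|\omega_{t'}|$ over $h/2\le y_{t'}\le h$. Both ranges contain of the order of $n$ dates. Summing over $t$ and using \eqref{outer} gives $\sum_{|y_t|<h/2}|\omega_t|\le C\mathcal E(w)/r$. This proves \eqref{l1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{scalar}]
Let $\|v\|=1$. The series $v^\top x_t$ is a scalar model satisfying Assumptions 1 and 3. Every scalar trend $m$ with $\|m\|_{(s)}\le L$ arises from $\mu=vm$. The long--run matrix $v^\top D(u)$ vanishes exactly to first order at $\tau$, so the order in the scalar model is one. Apply Theorem \ref{lower}, noting that $r_T(1)=T^{-3/4}$ for all $s\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
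(1) Fix $n\in\mathcal N$. All bounds in this part are uniform over the class. Identify $b=(b_0^\top,\dots,b_{s-1}^\top)^\top\in\R^{ds}$ with the polynomial $b(z)=\sum_lb_lz^l$. Then $P_b(z)=\bar D(zn/T)^\top b(z)$ has degree at most $2s-2$. Define a positive definite matrix $S_n$ by
\[
b^\top S_nb=\frac1n\int_{-1}^1\|P_b(z)\|^2dz+\lambda_n^2\|b\|^2 .
\]

\emph{Step 1: expansions.} Let $\xi_i(b)=n^{-1}\sum_t\psi(z_t-i)P_b(z_t)^\top\epsilon_t$ for $i\ge1$. Define $\xi_0(b)$ in the same way with $\kappa(z_t)$ in place of $\psi(z_t-i)$. By linearity in $b$, there are random vectors $\Delta_i$ such that
\begin{equation}\label{exp}
b^\top(Y_n-J\mu(\tau))=\xi_0(b)+b^\top\Delta_0,\qquad b^\top W_{n,i}=\xi_i(b)+b^\top\Delta_i .
\end{equation}
We claim that $\Delta_0=O_2(\lambda_n)$ and $\Delta_i=O_2(i^{2s-1}\lambda_n)$ for $1\le i\le K_T$.

Take $\|b\|=1$ and $w_t=n^{-1}\psi(z_t-i)b(z_t)$. Then $\|w\|\le Ci^{s-1}n^{-1/2}$ and $\|\nabla w\|\le Ci^{s-1}n^{-3/2}$. There are three contributions to $b^\top\Delta_i$.
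\begin{itemize}
\item The trend. Expand $\mu$ to degree $s-1$ about $\tau+in/T$. The product with $b(z)$ is a polynomial in $z-i$ of degree at most $2s-2$, with coefficients $O(i^{s-1})$. The vanishing moments of $\psi$ and \eqref{mid} give $|\sum_tw_t^\top\mu(\tau_t)|\le Ci^{s-1}\{(n/T)^s+n^{-2}\}$.
\item The transitory component, which is $O_2(i^{s-1}n^{-3/2})$ by Lemma \ref{bn}.
\item The replacement of $D$ by $\bar D$, which costs $O_2(\|w\|(in/T)^s)$.
\end{itemize}
This proves the claim for $i\ge1$. The argument for $\Delta_0$ is the same, except that the moments of $\kappa$ leave the term $b(0)^\top\mu(\tau)=b^\top J\mu(\tau)$.

\emph{Step 2: upper bounds.} Since $P_b$ has degree at most $2s-2$,
\[
E\xi_0(b)^2\le Cb^\top S_nb,\qquad E\xi_i(b)^2\le Ci^{4s-4}b^\top S_nb .
\]
By \eqref{exp}, the second moment matrix of $Y_n-J\mu(\tau)$ is at most $CS_n$, and $E\widehat S_n\le C(1+\sum_ii^{-2})S_n$. Multiply by $S_n^{-1}$, take traces and apply Markov's inequality. This gives
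\begin{equation}\label{up}
(Y_n-J\mu(\tau))^\top S_n^{-1}(Y_n-J\mu(\tau))=O_P(1),\qquad \widehat S_n\le O_P(1)S_n .
\end{equation}

\emph{Step 3: the reverse inequality.} Fix an integer $k\le K_T$ and take $l=2s-2$ in Lemma \ref{gram}. The limit matrix there is positive definite. Let $2c_1$ be its least eigenvalue. The event
\[
\mathcal A_k=\Big\{k^{-1}\sum_{i\le k}\zeta_i\zeta_i^\top\ge c_1I\Big\}
\]
has probability at least $1-C(k^{2/\delta-1}+n^{-1})$.

Let $\pi_b$ stack the coefficients of $P_b$ in powers of $z/k$. Then $\sqrt n\,\xi_i(b)=\pi_b^\top\zeta_i$ and $\int_{-1}^1\|P_b\|^2\le C\|\pi_b\|^2$. On $\mathcal A_k$ we obtain, for all $b$ at once,
\[
\frac1n\int_{-1}^1\|P_b\|^2\le C\sum_{i=1}^k\xi_i(b)^2\le C\sum_{i=1}^k(b^\top W_{n,i})^2+C\|b\|^2\sum_{i=1}^k\|\Delta_i\|^2 .
\]
Therefore, on $\mathcal A_k$,
\begin{equation}\label{rev}
S_n\le C\Big(k^{4s}+\lambda_n^{-2}\sum_{i=1}^k\|\Delta_i\|^2\Big)\widehat S_n .
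\end{equation}
The bracket has expectation at most $Ck^{4s}$. Since the fixed integer $k$ can be arbitrarily large, $S_n\le O_P(1)\widehat S_n$.

\emph{Step 4: conclusion.} The estimator minimises $\mathcal Q(m)=\sum_{n\in\mathcal N}(Y_n-Jm)^\top\widehat S_n^{-1}(Y_n-Jm)$. Hence
\[
(\widehat\mu-\mu(\tau))^\top\widehat M(\widehat\mu-\mu(\tau))=\mathcal Q(\mu(\tau))-\mathcal Q(\widehat\mu)\le\mathcal Q(\mu(\tau)).
\]
The right side has at most $s+1$ terms. Each is $O_P(1)$ by \eqref{up} and Step 3. This is the first bound in \eqref{two}.

If $J^\top b=v$, then $(v^\top m)^2=(b^\top Jm)^2\le(b^\top\widehat S_nb)(m^\top\widehat Mm)$ for every $m$. Thus
\[
v^\top\widehat M^{-1}v\le b^\top\widehat S_nb\le O_P(1)\,b^\top S_nb,
\]
with a factor that does not depend on $b$ or $v$. Given $\beta\in C^s$ with $\beta(\tau)=v$, let $b(z)$ be the Taylor polynomial of degree $s-1$ of $z\mapsto\beta(\tau+zn/T)$. Then $J^\top b=v$ and $\|b\|\le C\|\beta\|_{(s)}$. For $|z|\le1$,
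\[
\|P_b(z)\|\le\|(\beta^\top D)(\tau+zn/T)\|+C\|\beta\|_{(s)}(n/T)^s .
\]
Minimising over $\beta$ and $n$ gives the second bound in \eqref{two}. The directional bound follows from \eqref{two} by the Cauchy--Schwarz inequality. Finally, $n=n_0$ and $\beta\equiv v$ give $R_T(v)\le C\|v\|r_T(0)$.

(2) The case $a(v)=0$ has just been treated. For $a=a(v)\ge1$, take $n=n_a$ and $\beta$ from the definition of $V_a$. By \eqref{rates}, $(n/T)^s\le n^{-3/2}$ and $(n/T)^a\le n^{-1}$. Hence $R_T(v)\le Cn^{-3/2}$.

(3) There are now $O(\log T)$ window lengths, and Steps 1--3 apply to each. Take $k=\lceil(\log T)^{2\delta/(\delta-2)}\rceil$. The events $\mathcal A_k$ then hold for all lengths with probability tending to one. The random factors in \eqref{up} and \eqref{rev} have expectations at most $Ck^{4s}$. By Markov's inequality, their sums over all lengths are $O_P((\log T)^C)$. Step 4 completes the proof.
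\end{proof}

\begin{proof}[Proof of Theorem \ref{null}]
The choices of $n$ and $k$ give
\begin{equation}\label{rel}
(n/T)^s=n^{-3/2},\qquad (kn/T)^s\asymp n^{-1}k^{-1/2}\asymp\rho_T .
\end{equation}
In particular, $k\le n$ and $kn\le T$ for large $T$, so that $n^{-2}+T^{-1}+(nk)^{-1}\le C\rho_T$.

(1) Put $u_i=\tau+in/T$ and
\[
\nu_i=n^{-1/2}\sum_t\psi(z_t-i)\epsilon_t,\qquad \dot\nu_i=n^{-1/2}\sum_t\psi'(z_t-i)\epsilon_t .
\]
As in Step 1 above, the trend and the transitory component contribute $O_2(1/n)$ to $Z_i$. Within a block, $p_{s-1}(z_t/k)$ and $D_2(\tau_t)$ vary by $O(1/k)$. Hence
\begin{equation}\label{Z}
Z_i=p_{s-1}(i/k)\otimes D_2(u_i)\nu_i+O_2(1/k).
\end{equation}
Likewise $Z_i=(I_s\otimes D_2(\tau))\zeta_i+O_2(n^{-1}+kn/T)$, with $l=s-1$ in Lemma \ref{gram}. That lemma and Assumption 4 show that the least eigenvalue of $k^{-1}\sum_iZ_iZ_i^\top$ is bounded away from zero with probability tending to one.

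Let $\bar\Theta$ be the Taylor polynomial of $\Theta$ at $\tau$ of degree $s-1$. Define $\Pi$ by $\Pi(p_{s-1}(z_t/k)\otimes x)=\bar\Theta(\tau_t)x$ for all $t$ and $x$. Its first block is $\Theta(\tau)$. The regression error is
\[
F_i=U_i-\Pi Z_i=n^{-1/2}\sum_t\psi(z_t-i)\,(I,-\bar\Theta(\tau_t))\,x_t .
\]
It suffices to prove that $k^{-1}\sum_iF_iZ_i^\top=O_P(\rho_T)$.

The function $(I,-\bar\Theta)\mu$ has bounded $C^s$ norm, so $EF_i=O(1/n)$. In the noise, replacing $\bar\Theta$ by $\Theta$ costs $O_2((kn/T)^s)=O_2(\rho_T)$ by Lemma \ref{bn}. Since $(I,-\Theta)D=0$, equation \eqref{BN} gives
\[
(I,-\Theta(\tau_t))e_t=\sum_jA_j(\tau_t)(\epsilon_{t-j-1}-\epsilon_{t-j}),\qquad A_j=(I,-\Theta)\widetilde B_j .
\]
Assumption 4 implies $\sum_j(1+j)\|A_j\|_{(1)}\le C$. By summation by parts, the $j$th term contributes
\[
n^{-3/2}A_j(u_i)\sum_t\psi'(z_t-i)\epsilon_{t-j}+O_2\big(\|A_j\|_{(1)}(n^{-2}+T^{-1})\big)
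\]
to $F_i$. Shifting the sequence $n^{-1/2}\psi'(z_t-i)$ by $j$ places changes it by at most $Cj/n$ in $\ell^2$. With $A=\sum_jA_j$, we conclude that
\begin{equation}\label{F}
F_i=EF_i+n^{-1}A(u_i)\dot\nu_i+O_2(\rho_T).
\end{equation}

By \eqref{Z} and \eqref{F}, up to a term of $L^1$ norm $O(\rho_T)$, the average $k^{-1}\sum_iF_iZ_i^\top$ equals
\[
\frac1k\sum_{i=1}^k\big\{EF_i+n^{-1}A(u_i)\dot\nu_i\big\}\big\{p_{s-1}(i/k)\otimes D_2(u_i)\nu_i\big\}^\top .
\]
Each summand is $O_2(1/n)$, because $\nu_i$ and $\dot\nu_i$ are bounded in $L^4$. Given the past of block $i$, the conditional mean of $\nu_i$ is zero. That of $\dot\nu_i\nu_i^\top$ is $O(n^{-2})$, by \eqref{mid} and $\int\psi\psi'=0$. After centring, the summands are martingale differences. Their average is therefore $O_2(n^{-1}k^{-1/2}+n^{-3})=O_2(\rho_T)$. This proves the bound for $\widehat\Theta$.

Finally,
\[
\widehat\gamma-\gamma=(I,-\Theta(\tau))(\widehat\mu-\mu(\tau))-(\widehat\Theta-\Theta(\tau))\widehat\mu_2 .
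\]
Apply Theorem \ref{upper}(1) with $\beta(u)^\top$ a row of $(I,-\Theta(u))$. The first term is then uniformly $O_P(n^{-3/2})$, and $n^{-3/2}\le\rho_T$. The second term is $O_P(\rho_T)$.

(2) It is enough to treat $d_1=d_2=1$. Further coordinates can be filled with independent differenced Gaussian white noise in the first block and independent Gaussian white noise in the second.

Use the Gaussian model \eqref{biv} with $\mu_2\equiv1$. With $\phi$ as in the proof of Theorem \ref{lower}, compare
\[
\theta_0\equiv0\qquad\text{and}\qquad\theta_1(u)=c\rho_T\,\phi\big(T(u-\tau)/(kn)\big).
\]
By \eqref{rel}, $\|\theta_1\|_{(s)}\le Cc$. Under both hypotheses, draw the first trend independently of the innovations as
\[
\mu_1(u)=\sum_{-k<i\le k}\alpha_i\,\chi\big(T(u-\tau)/n-i\big).
\]
Here $\chi\in C_c^\infty(-1,0)$ is nonnegative with integral one. The $\alpha_i$ are i.i.d.\ with density $\bar\alpha^{-1}\cos^2\{\pi x/(2\bar\alpha)\}$ on $[-\bar\alpha,\bar\alpha]$, where $\bar\alpha=n^{-3/2}$. Every draw has $\|\mu_1\|_{(s)}\le C$ and $\mu_1(\tau)=0$. All these models thus belong to $\mathcal P$ when $L$ is large enough. The pair $(\Theta(\tau),\gamma)$ equals $(0,0)$ under the first hypothesis and $(c\rho_T,-c\rho_T)$ under the second.

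Condition on $\{\epsilon_{2t}\}$, which is observed and has the same law under both hypotheses. Let $I_i=\{t:i-1<z_t\le i\}$ and define, for $t\in I_i$,
\[
\alpha_i^*=\frac{\sum_{t'\in I_i}\theta_1(\tau_{t'})\epsilon_{2t'}}{\sum_{t'\in I_i}\chi(z_{t'}-i)},\qquad 
\epsilon_t^*=\sum_{t'\in I_i,\ t'\le t}\big\{\theta_1(\tau_{t'})\epsilon_{2t'}-\alpha_i^*\chi(z_{t'}-i)\big\}.
\]
Set $\epsilon_t^*=0$ outside the $2k$ blocks. Since $\epsilon_t^*$ vanishes at the last date of each block,
\[
\theta_1(\tau_t)\epsilon_{2t}=\sum_i\alpha_i^*\chi(z_t-i)+\epsilon_t^*-\epsilon_{t-1}^*\qquad\text{for all }t .
\]
So the data under the second hypothesis are obtained from those under the first by shifting $\alpha_i$ by $\alpha_i^*$ and $\epsilon_{1t}$ by $\epsilon_t^*$. Moreover,
\[
E(\alpha_i^*)^2\le Cc^2\rho_T^2/n,\qquad E(\epsilon_t^*)^2\le Cc^2\rho_T^2n .
\]

For a density $f$ with absolutely continuous square root, a shift by $x$ has squared Hellinger distance at most $x^2\int\{(\sqrt f)'\}^2$. This integral is $\pi^2/(4\bar\alpha^2)$ for $\alpha_i$ and $1/4$ for $\epsilon_{1t}$. Squared Hellinger distance is subadditive over products and does not increase under measurable maps. Averaging over $\{\epsilon_{2t}\}$, the squared Hellinger distance between the two mixture laws of the data is therefore at most
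\[
C\Big\{n^3\sum_iE(\alpha_i^*)^2+\sum_tE(\epsilon_t^*)^2\Big\}\le Cc^2\rho_T^2kn^2\le Cc^2,
\]
by \eqref{rel}. For small $c$ their total variation distance is at most $1/3$. Any estimator of either target then errs by at least $c\rho_T/2$ with probability at least $1/3$ under one of the two mixtures. The supremum over $\mathcal P$ is at least this mixture probability, which proves both bounds.
\end{proof}

\end{document}
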